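# Generic Limit Cycles of a Parallel Tseng Method for LASSO Problems without a Common Solution

Claude

*Autonomous unpublished manuscript*

The inertial Tseng–Mann parallel method of Mouktonglang et al. computes one candidate for each of $K$ problems and moves to the farthest one. Its convergence theorem assumes a common solution, but the noisy LASSO problems on which it was tested almost surely share no nonzero minimizer. We determine what the method does on such problems. We take $K\ge2$ matrices of size $M\times N$ with $M,N\ge2$, vanishing viscosity and inertial terms, and constant normalized steps satisfying an inequality that holds in the original experiments. For all data outside a set of Hausdorff codimension at least one, either zero solves every problem, or every run converges to one of finitely many cycles of period at least two, with an eventually periodic selected index. The result includes the underdetermined case $KM<N$, in which products of the affine pieces of the iteration need not contract.

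## 1. Introduction

In this article, $\|\cdot\|$ is the Euclidean or spectral norm and $[K]=\{1,\dots,K\}$. Given $A_i\in\mathbb R^{M\times N}$ and $b_i\in\mathbb R^M$, let $\Psi$ be the set of common solutions of the problems

$$\min_{x\in\mathbb R^N}\ \tfrac12\|A_ix-b_i\|^2+\|x\|_1,\qquad i\in[K].\tag{1}$$

We call $\mu=(A_i,b_i)_{i\in[K]}\in\mathbb R^d$ the *data*, where $d=KM(N+1)$.

Mouktonglang et al. [1] treat (1) as a common variational inclusion and fixed point problem. Their first algorithm applies Tseng's step [2] and a Mann step to each problem, and then keeps the farthest candidate. They prove convergence when $\Psi\ne\emptyset$. Independent noise destroys this hypothesis, so it is natural to ask where the iterates go in their own test problem.

When inconsistent constraints are visited in a prescribed cyclic order, convergence to a cycle is classical under mild conditions [3–5]. For other orders, the literature on linear constraints provides boundedness theorems [6, 7] and error bounds for the most-violated-constraint rule [8]. These do not identify the limit set.

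The closest results come from the dynamics of piecewise contractions. Typical asymptotic periodicity was proved for planar families by Bruin and Deane [9] and for interval maps by Nogueira et al. [10]. Gaivão [11] determined the dimension of the exceptional set in the latter case. In higher dimensions, topological genericity is studied in [12, 13]. Gaivão and Pires [14] give an almost-everywhere criterion and apply it to affine contractions on generic polyhedral partitions.

Two features place (1) outside these results. First, the affine pieces can act as translations on a subspace, and if $KM<N$ this can persist in products that involve every problem. Piecewise translations, such as circle rotations, may be aperiodic for almost every parameter. Second, the same data determine both the maps and the switching surfaces, so the surfaces cannot be moved independently.

We prove generic convergence to a cycle despite these obstacles (Theorem 15). The theorem requires $K,M,N\ge2$, $0\notin\Psi$, and the parameter conditions in Assumptions 8 and 9. From [11, 14] we borrow the plan of counting itineraries and covering the bad parameters. The principle that an attractor avoiding the discontinuities is periodic is also known [9, 12]. The main new steps are to prove that no switching relation holds identically in the data, and to exclude recurrent motion in the translation directions.

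## 2. Preliminaries

Let $\operatorname{soft}_\tau=\operatorname{prox}_{\tau\|\cdot\|_1}$. For $s\in\{-1,0,1\}^N$, put $D_s=\operatorname{diag}(|s_m|)$.

**Definition 1.** The vector $s$ is *valid* for $q\in\mathbb R^N$ at level $\tau>0$ if $s_mq_m\ge\tau$ whenever $s_m\ne0$, and $|q_m|\le\tau$ whenever $s_m=0$. In that case $\operatorname{soft}_\tau q=D_sq-\tau s$.

**Definition 2.** A subset of $\mathbb R^d$ is *thin* if its Hausdorff dimension is at most $d-1$.

Thin sets have Lebesgue measure zero, and countable unions of thin sets are thin. We write $\sigma$ for the left shift on two-sided sequences.

**Lemma 3** (See [15]). *Projections of semialgebraic sets are semialgebraic. A semialgebraic set with empty interior is thin. Removing a closed semialgebraic set of codimension at least two does not disconnect a connected open set.*

**Lemma 4** (See [16]).

(i) *For a homeomorphism of a compact metric space, every nonempty closed invariant set contains a minimal one. Each orbit in a minimal set visits each nonempty relatively open subset with bounded gaps.*

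(ii) *Let $W$ be a subshift over a finite alphabet. Suppose that, under every ergodic measure, $w_0$ is almost surely a function of $(w_n)_{n<0}$. Then the number of blocks of length $n$ in $W$ grows subexponentially.*

Part (ii) is the variational principle together with the conditional entropy formula.

**Lemma 5** (See [17, Lemma 4]). *For each $b_1$ and almost every $A_1$, the first problem in (1) has a unique minimizer.*

**Lemma 6** (See [18]). *Fix $\gamma\in(0,1)$. As $\delta$ ranges over $(1-\gamma,1)$, the rotation number of $u\mapsto\gamma u+\delta \pmod 1$ takes every value in $(0,1)$.*

## 3. Convergence Analysis

The following assumptions are in force throughout this section.

**Assumption 7.** $K,M,N\ge2$.

**Assumption 8.** The constants $\alpha,t\in(0,1)$ and $z\in(0,2)$ satisfy $\kappa:=(1-\alpha)z/t<1$.

**Assumption 9.** $\Phi$ is a contraction, $\theta_k\in[0,1]$, $\theta_k\to0$, and $\xi_k(v_k-v_{k-1})\to0$, where $\{v_k\}$ is generated below.

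We discard the thin set on which some $A_i=0$, and put $\lambda_i=\|A_i\|^{-2}$, $H_i=\lambda_iA_i^TA_i$ and $y_i=\lambda_iA_i^Tb_i$. Define $T_ix$ by

$$\begin{aligned}
q&=x-t(H_ix-y_i),& h&=\operatorname{soft}_{t\lambda_i}q,& j&=h-tH_i(h-x),\\
\tilde q&=j-z(H_ij-y_i),& \tilde h&=\operatorname{soft}_{z\lambda_i}\tilde q,& T_ix&=\alpha j+(1-\alpha)\tilde h.
\end{aligned}\tag{2}$$

With steps $\tau_i=t\lambda_i$ and $\zeta_i=z\lambda_i$, the first algorithm of [1] reads as follows.

> **Algorithm 1.** Choose $v_0,v_1\in\mathbb R^N$. For $k\ge1$:
>
> **Step 1.** Put $\rho_k=v_k+\theta_k(\Phi(v_k)-v_k)+\xi_k(v_k-v_{k-1})$.
>
> **Step 2.** Choose any $i_k\in[K]$ that maximizes $\|T_i\rho_k-\rho_k\|$.
>
> **Step 3.** Put $v_{k+1}=T_{i_k}\rho_k$.

By [1, Lemma 18], applied to the $i$th problem alone, each of its minimizers $v$ satisfies

$$\|T_ix-v\|^2\le\|x-v\|^2-(1-t^2)\|x-h\|^2-\alpha(1-\alpha)\|\tilde h-j\|^2.\tag{3}$$

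Hence $\bigcap_i\operatorname{Fix}T_i=\Psi$, and $T_i^{n+1}x-T_i^nx\to0$ for every $x$.

A *symbol* is a triple $a=(i,s,r)$ with $i\in[K]$ and $s,r\in\{-1,0,1\}^N$. Its *index* is $i(a)=i$, and we write $\lambda_a=\lambda_i$ and $e_a=t(s+\kappa r)$. It is *active* at coordinate $m$ if $s_mr_m\ne0$, and *silent* there if $s_m=r_m=0$.

Let $P_a$ be the set of $x$ at which $i$ maximizes $\|T_ix-x\|$, $s$ is valid for $q$, and $r$ is valid for $\tilde q$. These conditions are closed jointly in $(\mu,x)$. Using the signs $s,r$ in (2) gives an affine map on $\mathbb R^N$ that equals $T_i$ on $P_a$:

$$\begin{gathered}T_ax=J_ax+C_ay_i-\lambda_iE_a,\\
J_a=B(I-Q+QD_sQ),\qquad C_a=t(BQD_s+\kappa D_r),\qquad E_a=t(BQs+\kappa r),\end{gathered}\tag{4}$$

where $Q=I-tH_i$ and $B=\alpha I+(1-\alpha)D_r(I-zH_i)$.

A *trajectory* is a bounded sequence $(x_n,w_n)_{n\in\mathbb Z}$ with $x_n\in P_{w_n}$ and $x_{n+1}=T_{w_n}x_n$. We call $w$ its *word*.

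**Lemma 10.** *We have $\|J_av\|\le\|v\|$. Equality holds exactly when $A_{i(a)}v=0$ and $v$ is supported on the active coordinates of $a$, and then $J_av=v$.*

*Proof.* The matrix $G=I-Q+QD_sQ$ is symmetric and positive semidefinite, and

$$I-G=tH_iQ+Q(I-D_s)Q\succeq0.$$

So $\|Gv\|\le\|v\|$, with equality exactly when $H_iv=0$ and $D_sv=v$. In that case $Gv=v$ and $Bv=\alpha v+(1-\alpha)D_rv$, which has norm $\|v\|$ exactly when $D_rv=v$. Since $\|B\|\le1$, the lemma follows. □

**Lemma 11.** *For fixed data, all trajectories lie in one ball. Every run of Algorithm 1 is bounded and satisfies $\rho_k-v_k\to0$.*

*Proof.* Put $Fx=H_ix-y_i$ and $u=(q-h)/(t\lambda_i)$, a subgradient of $\|\cdot\|_1$ at $h$. Then $x-j=t(Fh+\lambda_iu)$ and $\|j-h\|\le t\|x-h\|$. Expanding squares gives, for every $x^*$,

$$\|j-x^*\|^2\le\|x-x^*\|^2-(1-t^2)\|x-h\|^2-2t\langle Fh+\lambda_iu,h-x^*\rangle.\tag{5}$$

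Take $x^*=0$. The quantity $\langle Fh,h\rangle$ is bounded below, $\langle u,h\rangle=\|h\|_1$, and $\|x-h\|^2+\|h\|_1\ge\|x\|-1/4$. Also, with $\varrho=\|A_ij-b_i\|$,

$$\|\tilde h\|^2\le\|\tilde q\|^2\le\|j\|^2-z(2-z)\lambda_i\varrho^2+2z\lambda_i\varrho\|b_i\|\le\|j\|^2+O(1).$$

Thus $\|T_ix\|^2\le\|x\|^2-c_0\|x\|+O(1)$ with $c_0>0$. It follows that $\|T_ix\|\le\max\{\|x\|-c,R\}$ for some $c,R>0$, which proves the first claim.

Assumption 9 gives $\|\rho_k\|\le\max\{\|v_k\|,R'\}+o(1)$ for a constant $R'$. Hence $\{v_k\}$ is bounded, and then $\rho_k-v_k\to0$. □

For the next three lemmas, fix positive integers $\ell,R$ and a set $\mathcal B$ of symbols. Let $\mathcal I$ be the set of their indices, and let $\mathcal S$ be the set of coordinates at which all of them are active. We assume that $\mathcal B$ is *proper*, meaning that $|\mathcal I|\ge2$ and some member is not silent at some coordinate. We call $\mathcal B$ *neutral* if $|\mathcal S|>|\mathcal I|M$.

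Stack the matrices $A_i$, $i\in\mathcal I$, and keep the columns in $\mathcal S$ to obtain $A_{\mathcal{IS}}$. Let $\Omega^+$ consist of the data for which this matrix has full rank and all $A_i\neq0$. Let $\Omega\subset\Omega^+$ be the dense open subset on which each $A_i$ has a simple largest singular value.

Let $\Sigma\subset\mathcal B^{\mathbb Z}$ consist of the words in which every block of length $\ell$ contains all of $\mathcal B$. Let $W(\mu)$ be the set of words in $\Sigma$ that belong to trajectories with $\sup_n\|x_n\|\le R$. By compactness, $W(\mu)$ is a subshift and $\mu\mapsto W(\mu)$ has closed graph over $\Omega$.

Define

$$\mathcal N=\{v:\operatorname{supp}v\subset\mathcal S,\ A_iv=0\text{ for all }i\in\mathcal I\},$$

and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. On $\Omega^+$, we have $\Pi=I$ unless $\mathcal B$ is neutral. For $a\in\mathcal B$ and $v\in\mathcal N$, (4) gives

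$$T_a(x+v)=T_ax+v,\qquad\langle T_ax-x,v\rangle=-\lambda_a\langle e_a,v\rangle.\tag{6}$$

Put $\bar T_a=\Pi T_a$. By Lemma 10, a composition of these maps that uses all of $\mathcal B$ is a strict contraction. So, for $w\in\Sigma$, the limit

$$\bar x(\mu,w)=\lim_{n\to\infty}\bar T_{w_{-1}}\cdots\bar T_{w_{-n}}x$$

exists and does not depend on $x$. A trajectory with word $w$ satisfies $\Pi x_n=\bar x(\mu,\sigma^nw)$.

The *threshold functions* of $a=(i,s,r)$ at $m$ are $q_m\pm t\lambda_i$ and $\tilde q_m\pm z\lambda_i$, computed as affine functions of $x$ with the signs of $a$. For symbols $a,a'$ with different indices, the *tie function* is $\|T_ax-x\|^2-\|T_{a'}x-x\|^2$. Define a finite family $\mathcal G$ as follows.

- If $\mathcal B$ is not neutral, take all threshold functions of members of $\mathcal B$, and all tie functions with $a\in\mathcal B$.
- If $\mathcal B$ is neutral, take only the threshold functions of its members at $m\notin\mathcal S$, and the tie functions with $a,a'\in\mathcal B$.

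The signs $+1$ and $-1$ are never both valid at one coordinate. We therefore have the following property.

**(U)** If $a\in\mathcal B$, $x\in P_a$, and no member of $\mathcal G$ vanishes at $x$, then $x\notin P_{a'}$ for every other $a'\in\mathcal B$. If $\mathcal B$ is not neutral, this holds for every symbol $a'\ne a$.

Each $g\in\mathcal G$ is invariant under translation by $\mathcal N$. Put $g_w(\mu)=g(\mu,\bar x(\mu,w))$, so that $g(\mu,x_n)=g_{\sigma^nw}(\mu)$ along trajectories. This function is continuous on $\Omega^+$.

The coefficients of $\bar T_a$ and $g$ are semialgebraic and analytic on $\Omega$. Strict contraction persists in a complex neighborhood of any point of $\Omega$. There the $g_w$ are holomorphic and uniformly bounded, and for some $\gamma\in(0,1)$,

$$|g_w-g_{w'}|=O(\gamma^n)\quad\text{whenever }w,w'\text{ agree at positions }-n,\dots,-1.\tag{7}$$

By Cauchy's estimates, the same holds locally for each partial derivative.

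**Lemma 12.** *Suppose that $|\mathcal S|\ge|\mathcal I|M$, $\mu\in\Omega$ and $w\in W(\mu)$. There are a vector $x^*$ supported in $\mathcal S$ and constants $c_1,c_2>0$ such that*

$$\sum_{k=n_0}^{n_0+n-1}\lambda_{w_k}\langle e_{w_k},x^*\rangle\ge c_1n-c_2\qquad(n_0\in\mathbb Z,\ n\ge1).\tag{8}$$

*Proof.* Since $A_{\mathcal{IS}}$ is surjective, some $x^*$ supported in $\mathcal S$ satisfies $A_ix^*=b_i$ for all $i\in\mathcal I$. Let $x\in P_a$ with $a=(i,s,r)\in\mathcal B$. In (5) we have $\langle Fh,h-x^*\rangle\ge0$, $\langle u,h\rangle\ge0$, and $u=s$ on $\mathcal S$. Hence

$$\|j-x^*\|^2\le\|x-x^*\|^2+2t\lambda_i\langle s,x^*\rangle.$$

Similarly, $\tilde q=\tilde h+z\lambda_i\tilde u$, where $\langle\tilde u,\tilde h\rangle\ge0$ and $\tilde u=r$ on $\mathcal S$. In particular $\|\tilde u\|\ge1$. As $\|\tilde q-x^*\|\le\|j-x^*\|$, we get

$$\|\tilde h-x^*\|^2\le\|j-x^*\|^2+2z\lambda_i\langle r,x^*\rangle-z^2\lambda_i^2.$$

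By convexity,

$$\|T_ax-x^*\|^2\le\|x-x^*\|^2+2\lambda_i\langle e_a,x^*\rangle-(1-\alpha)z^2\lambda_i^2.$$

Summing along a trajectory, which is bounded, proves (8). □

**Lemma 13.** *Let $g\in\mathcal G$, and let $w\in W(\mu^*)$ for some $\mu^*\in\Omega$. Then $g_w$ does not vanish identically on any nonempty open subset of $\Omega$.*

*Proof.* Suppose that it does. A multiple largest singular value occurs in codimension two, and the rank condition fails in codimension at least two unless $A_{\mathcal{IS}}$ is square. So $\Omega$ is connected, or it has two components distinguished by the sign of $\det A_{\mathcal{IS}}$. In the latter case, negating one row of $(A_i,b_i)$ with $i\in\mathcal I$ exchanges the components and preserves $g_w$. Thus $g_w=0$ on $\Omega$, and by continuity on $\Omega^+$.

We keep $w$ fixed and test this identity on *diagonal data*. These are data in $\Omega^+$ for which the nonzero rows of each $A_i$ are multiples of distinct coordinate vectors. Say that $i$ *sees* $m$ if the $m$th coordinate vector occurs. The rank condition says that the indices in $\mathcal I$ together see $\min\{|\mathcal S|,|\mathcal I|M\}$ coordinates of $\mathcal S$.

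For such data the coordinates decouple. At coordinate $m$, put $p=t(H_{i(a)})_{mm}$. The coefficients in (4) become

$$\begin{aligned}J_a(p)&=B(p)\big(p+|s_m|(1-p)^2\big),\\ C_a(p)&=t\big(|s_m|B(p)(1-p)+\kappa|r_m|\big),\\ E_a(p)&=t\big(s_mB(p)(1-p)+\kappa r_m\big),\end{aligned}$$

where $B(p)=\alpha$ if $r_m=0$, and $B(p)=1-\kappa p$ otherwise. Unless $\Pi$ removes coordinate $m$,

$$\bar x_m=\sum_{n\ge1}J_{w_{-1}}\cdots J_{w_{-n+1}}\big(C_{w_{-n}}y_{i(w_{-n}),m}-\lambda_{w_{-n}}E_{w_{-n}}\big),\tag{9}$$

with each polynomial evaluated at the $p$ of its own index. We use three facts.

(a) For small $p>0$, we have $0<J_a<1$ and $C_a\ge0$, with $C_a=0$ only if $a$ is silent at $m$.

(b) $J_a$ is nonconstant and $\deg J_a>\deg C_a$.

(c) Let $\omega=(1+\sqrt{-3})/2$. On the complex segment $[0,\omega]$, $J_a$ has a zero and $|J_a|\le1$.

For (c), put $p=\nu\omega$ with $0\le\nu\le1$. Then

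$$|1-\kappa p|^2=1-\kappa\nu+\kappa^2\nu^2\le1,\qquad|1-p+p^2|^2=(1-\nu)(1-\nu^3).\tag{10}$$

The zero is at $0$ if $s_m=0$, and at $\omega$ otherwise.

Let $i\in\mathcal I$, and suppose that $m\in\mathcal S$ or $|\mathcal S|<|\mathcal I|M$. Since $M,N\ge2$, there are diagonal data in which only $i$ sees $m$, while another row of $A_i$ attains its norm. We say that they *assign $m$ to $i$*. The parameters $p\in(0,t)$, $y_{i,m}\in\mathbb R$ and $\lambda_1,\dots,\lambda_K>0$ can then be varied independently.

*Case 1: $g$ is a threshold function of $a$ at $m$, and $m\in\mathcal S$ or $|\mathcal S|<|\mathcal I|M$.*

Assign $m$ to $i=i(a)$, with $p$ small. By (a) and (9), the coefficient of $y_{i,m}$ in $\bar x_m$ is nonnegative. By (2), its coefficient in $g_w$ is at least $\min\{t,z\}$, a contradiction.

*Case 2: $g$ is a threshold function of $a$ at $m\notin\mathcal S$, and $|\mathcal S|\ge|\mathcal I|M$.*

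Choose $m'\in\mathcal S$ and assign it to $i=i(a)$. Take all $y_l=0$, and give the $\lambda_l$ their values at $\mu^*$. No index in $\mathcal I$ sees $m$.

Write $J(p)=(1-\kappa p)(1-p+p^2)$, and let $k_n$ count the letters of index $i$ among $w_{-n+1},\dots,w_{-1}$. As $p\downarrow0$, we have $1-J(p)\sim(1+\kappa)p$. Since index $i$ occurs with bounded gaps, (9) gives

$$X_{m'}:=\bar x_{m'}=-\sum_{n\ge1}J(p)^{k_n}\lambda_{w_{-n}}(e_{w_{-n}})_{m'}+O(1).\tag{11}$$

Coordinate $m'$ is $O(1/p)$ at all times, so it changes by $O(1)$ in each part of a step. Thus the $m'$th coordinates of $x,h,j$ at time $-n$ equal $X_{m'}+O(n+1)$, uniformly in $p$.

Now add a small entry in column $m$ to the row that sees $m'$. This preserves $\|A_i\|$ and $\Pi$. It creates entries $(H_i)_{mm'}=(H_i)_{m'm}=\eta$, and a diagonal entry quadratic in $\eta$. Differentiating at $\eta=0$ gives, at steps of index $i$,

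$$\dot q_m=\dot x_m-tx_{m'},\qquad\dot j_m=|s_m|\dot q_m-t(h_{m'}-x_{m'}),\qquad\dot{\tilde q}_m=\dot j_m-zj_{m'}.$$

So the derivatives obey the scalar recursion at $m$ with zero diagonal entries, no $\lambda$-terms, and input $y_{i,m}=-X_{m'}$, up to an error $O(n+1)$ at time $-n$.

The multipliers of this recursion lie in $\{0,\alpha,1\}$. Since $m\notin\mathcal S$, one of every $\ell$ consecutive multipliers is at most $\alpha$, so the total error is $O(1)$. As in Case 1,

$$0=\dot g_w=-cX_{m'}+O(1),\qquad c\ge\min\{t,z\}.$$

Hence $X_{m'}$ stays bounded as $p\downarrow0$, for every $m'\in\mathcal S$. On the other hand, the weights in (11) are nonincreasing in $n$ and do not depend on $m'$. Summation by parts and (8) give

$$-\sum_{m'\in\mathcal S}x^*_{m'}X_{m'}\ge c_1\sum_{n\ge1}J(p)^{k_n}-O(1)\longrightarrow\infty,$$

a contradiction.

*Case 3: $g$ is the tie function of $a\in\mathcal B$ and $a'$, and $\mathcal S\ne\emptyset$.*

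Fix $m\in\mathcal S$ and write $\phi_a=(\bar x-T_a\bar x)_m$, and likewise $\phi_{a'}$. Assign $m$ to $i(a)$. Active symbols satisfy $1-J=pC/t$. Increasing $y_{i(a),m}$ therefore translates $\bar x_m$ and leaves $\phi_a$ unchanged.

If $a'$ is not active at $m$, then $J_{a'}(0)\ne1$, and this translation makes $\phi_{a'}$ unbounded. If $a'$ is active at $m$ but $i(a')\notin\mathcal I$, then $\phi_{a'}=\lambda_{a'}E_{a'}(0)$ with $E_{a'}(0)\neq0$. It is unbounded in $\lambda_{a'}$, on which neither $\bar x$ nor $T_a$ depends. Both possibilities contradict $g_w=0$.

So both symbols are active at $m$, and their indices $i,i'$ lie in $\mathcal I$. Exchange their names if necessary so that $i'$ appears before $i$ in $w_{-1},w_{-2},\dots$. Take all $y_l=0$.

First assign $m$ to $i'$. Only $\phi_{a'}$ depends on $p$ in the tie identity, so it must be constant in $p$. Its coefficient of $\lambda_i$ is

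$$-(1-J(p))\sum_{k\ge0}\varepsilon_kJ(p)^k.$$

Here $\varepsilon_k$ is the sum of $E_{w_{-n}}(0)$ over the letters of index $i$ followed by exactly $k$ letters of index $i'$ before time $0$. The $\varepsilon_k$ are bounded and $\varepsilon_0=0$, so constancy forces all $\varepsilon_k=0$. Let $a_1,a_2,\dots$ be the letters of index $i$ read backwards from time $-1$. It follows that the partial sums of $E_{a_k}(0)$ are bounded.

Next assign $m$ to $i$. By the same reasoning, the coefficient of $\lambda_i$ in $\phi_a$,

$$\psi(p)=E_a(p)-(1-J(p))\sum_{k\ge0}J(p)^kE_{a_{k+1}}(p),$$

is constant. The bounded partial sums show that $\psi(p)\to E_a(0)$ as $p\downarrow0$.

The function $\psi$ is holomorphic on $\{|J|<1\}$. This set contains $(0,\omega]$ by (10), as well as all small nonzero $p$ with $|\arg p|\le\pi/3$. Continuing to $\omega$, where $J=0$, gives $E_a(0)=E_a(\omega)-E_{a_1}(\omega)$. If $(s,r)$ and $(s_1,r_1)$ now denote the signs of $a$ and $a_1$ at $m$, this says

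$$s+\kappa r=(\bar\omega-\kappa)(s-s_1)+\kappa(r-r_1).$$

Taking imaginary parts gives $s=s_1$. Then $s=-\kappa r_1$, which is impossible because $|s|=1>\kappa$.

*Case 4: $g$ is the tie function of $a,a'$, and $\mathcal S=\emptyset$.*

Name the symbols so that $i'=i(a')$ appears in $w_{-1},w_{-2},\dots$ before any occurrence of $i=i(a)$. Fix $m$. The rank condition is empty, so every index $l$ can see $m$, with a small free parameter $p_l>0$.

Let $\chi_l$ be the coefficient of $y_{l,m}$ in (9). The part of $g_w$ quadratic in these variables is a difference of squares of two linear forms. By analyticity the forms agree up to a fixed sign $\epsilon$. With the nonzero polynomial $\Delta=1-J_a(p_i)-\epsilon(1-J_{a'}(p_{i'}))$, this gives

$$\Delta\chi_i=C_a,\qquad\Delta\chi_{i'}=-\epsilon C_{a'},\qquad\Delta\chi_l=0\quad(l\ne i,i').\tag{12}$$

Fix the $p_l>0$ with $l\ne i'$. By (a), (c) and $|\mathcal I|\ge2$, the series $\chi_i$ is holomorphic in $p_{i'}$ near $[0,\omega]$. Each of its terms contains the multiplier of the most recent letter of index $i'$, which vanishes somewhere on this segment. The first equation therefore gives $C_a=0$.

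Now (12) gives $\chi_l=0$ for all $l\ne i'$. By (a), the symbol $a$ and all members of $\mathcal B$ of index other than $i'$ are silent at $m$.

Let $p_l\to0$ for $l\ne i'$. The multipliers of these silent symbols become zero, so $\chi_{i'}$ becomes a polynomial in $p_{i'}$ satisfying

$$(1-\epsilon+\epsilon J_{a'})\chi_{i'}=-\epsilon C_{a'}.$$

By (b), $C_{a'}=0$. Returning to (12), we find that $\chi_{i'}=0$ identically. So every member of $\mathcal B$ is silent at $m$. Since $m$ was arbitrary, $\mathcal B$ is not proper, a contradiction. □

**Lemma 14.** *The set of $\mu\in\Omega$ such that $g_w(\mu)=0$ for some $g\in\mathcal G$ and $w\in W(\mu)$ is thin.*

*Proof. Step 1: finitely many zeros along a word.* For $w\in\Sigma$, $g\in\mathcal G$ and a set $\mathcal T$ of positive integers, let

$$V(w,g,\mathcal T)=\{(\mu,x)\in\Omega\times\mathbb R^N:\ g(\mu,\bar T_{w_{n-1}}\cdots\bar T_{w_0}x)=0\text{ for all }n\in\mathcal T\}.$$

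Finite sets $\mathcal T$ give countably many semialgebraic sets. Let $Z$ be the union of those of their projections to $\Omega$ that have empty interior. By Lemma 3, $Z$ is thin.

We claim that if $\mu\notin Z$ and $w\in W(\mu)$, then $\mathcal T=\{n\ge1:g_{\sigma^nw}(\mu)=0\}$ is finite. Suppose not. The equations defining $V=V(w,g,\mathcal T)$ are polynomials in $x$ and in finitely many coefficient functions of $\mu$. By Hilbert's basis theorem, finitely many of them define $V$. The projection of $V$ contains $\mu\notin Z$, so it contains a nonempty open set $O$.

Choose $n_k\in\mathcal T$ with $n_k\to\infty$ and $\sigma^{n_k}w\to w'\in W(\mu)$. For each $(\mu',x)\in V$, contraction gives $\bar T_{w_{n_k-1}}\cdots\bar T_{w_0}x\to\bar x(\mu',w')$. Hence $g_{w'}=0$ on $O$, contrary to Lemma 13.

*Step 2: few words.* Fix $\mu_0\in\Omega\setminus Z$ and an ergodic measure on $W(\mu_0)$. Lift it to an ergodic measure on the compact space of corresponding trajectories. Such a lift is obtained by averaging along a trajectory with a generic word and taking an ergodic component.

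Almost surely, $x_0$ is determined by the past letters. For $\Pi x_0$ this is already known. By (6), $(I-\Pi)(x_0-x_{-n})$ depends only on the past letters. Moreover, the averages of $(I-\Pi)x_{-n}$ converge to a constant by Birkhoff's theorem. Averaging over $n$ therefore recovers $(I-\Pi)x_0$.

By Step 1 and Poincaré recurrence, almost surely no member of $\mathcal G$ vanishes at $x_0$. Property (U) then shows that the past determines $w_0$. By Lemma 4, for any $\varepsilon>0$ there is $n_0$ such that $W(\mu_0)$ has at most $e^{\varepsilon n_0}$ blocks of length $n_0$.

Since $W$ has closed graph, no other block of that length occurs in $W(\mu)$ for $\mu$ in a small ball $U$ around $\mu_0$. Thus $\bigcup_{\mu\in U}W(\mu)$ has $O(e^{\varepsilon n})$ blocks of length $n$.

*Step 3: covering.* By Lemma 13, each zero under consideration has finite order. It therefore suffices to fix $g$, a multi-index $\beta$ and a rational $c>0$, put $f_w=\partial^\beta g_w$, and show that

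$$\mathcal E=\{\mu\in\Omega\setminus Z:\ f_w(\mu)=0\text{ and }\|\nabla f_w(\mu)\|\ge c\text{ for some }w\in W(\mu)\}$$

is thin. Fix $\mu_0\in\mathcal E$, take $\gamma$ from (7), and let $\varepsilon>0$. Choose a ball $U$ around $\mu_0$ on which each $\nabla f_w$ varies by at most $c/2$, and for which Step 2 gives $O(\gamma^{-\varepsilon n})$ blocks.

Group the witnessing pairs $(\mu,w)$ with $\mu\in U$ by the block $w_{-n}\cdots w_{-1}$, and choose one word $w'$ from each group. All parameters in that group satisfy $|f_{w'}(\mu)|=O(\gamma^n)$. On $U$, the function $f_{w'}$ has uniformly bounded gradient and has derivative at least $c/2$ in one fixed direction. By the mean value theorem, these parameters can be covered by $O(\gamma^{-(d-1)n})$ balls of radius $\gamma^n$.

Hence $\dim_H(\mathcal E\cap U)\le d-1+\varepsilon$. Countably many such balls $U$ cover $\mathcal E$, and $\varepsilon$ is arbitrary. □

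**Theorem 15.** *Under Assumptions 7 and 8, there is a thin set of data outside which the following holds. If $\max_i\|A_i^Tb_i\|_\infty\le1$, then $\Psi=\{0\}$. Otherwise $\Psi=\emptyset$, and:*

(i) *There are only finitely many periodic trajectories. Each uses at least two indices, has $x_{n+1}\ne x_n$ for all $n$, and keeps at most $KM$ coordinates active throughout.*

(ii) *For every run of Algorithm 1 satisfying Assumption 9, there is a periodic trajectory $(x_n,w_n)$ such that $v_k-x_k\to0$. For all large $k$, the selected index $i_k$ and the sign vectors of the corresponding $h$ and $\tilde h$ are those of $w_k$.*

*Proof.* We exclude the following sets of data.

First, we exclude the data with a nonzero common solution. If the first problem has a unique minimizer $x$ with $x_m\ne0$, then optimality for the second requires $(A_2^T(b_2-A_2x))_m=\operatorname{sign}x_m$. For almost every $A_2$, this confines $b_2$ to a hyperplane. By Lemma 5 and Fubini's theorem, the excluded set is null. It is semialgebraic, and hence thin. Since $0\in\Psi$ exactly when $\max_i\|A_i^Tb_i\|_\infty\le1$, the assertions about $\Psi$ follow.

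Second, for every proper $\mathcal B$ and all $\ell,R$, we exclude the complement of $\Omega$ and the set in Lemma 14.

Third, for every neutral $\mathcal B$ and every finite word $a_1\cdots a_L$ over it, we exclude the data for which

$$\Big(\sum_{n=1}^L\lambda_{a_n}e_{a_n}\Big)\Big|_{\mathcal S}\quad\text{is a nonzero vector in the row space of }A_{\mathcal{IS}}.\tag{13}$$

This set is semialgebraic. Multiplying all $A_i$ on the right by a rotation of the coordinates in $\mathcal S$ preserves the $\lambda_i$, and hence the vector in (13). The row space is a proper subspace, so an arbitrarily small such rotation moves it off that vector. The set therefore has empty interior and is thin.

Fix data outside these countably many thin sets, with $\Psi=\emptyset$. By Lemma 11, the trajectories form a compact shift-invariant space $X$.

*Minimal sets are cycles.* Let $Y\subset X$ be minimal, and let $\mathcal B$ be its set of symbols. By Lemma 4, its words lie in $W(\mu)$ for suitable $\ell,R$.

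The step length $\|x_{n+1}-x_n\|=\max_i\|T_ix_n-x_n\|$ is bounded away from zero on $X$. By (3), this forces $|\mathcal I|\ge2$. If all symbols were everywhere silent, then $x_{n+1}=\alpha tH_{i(w_n)}x_n$, and boundedness would give $x_n=0$ for all $n$. This is also impossible, so $\mathcal B$ is proper.

By the second exclusion, no member of $\mathcal G$ vanishes along $Y$. By (U) and compactness, there is $\delta>0$ such that

$$\operatorname{dist}(x_n,P_a)>\delta\tag{14}$$

for every trajectory in $Y$ and every $a\in\mathcal B\setminus\{w_n\}$. If $\mathcal B$ is not neutral, we may choose $\delta$ so that (14) holds for every $a\ne w_n$.

Take a trajectory in $Y$, and choose $n_0$ and $L\ge1$ with $\|x_{n_0+L}-x_{n_0}\|\le\delta$. By induction, Lemma 10 and (14) give $w_{n+L}=w_n$ for all $n\ge n_0$.

Suppose that $\mathcal B$ is neutral. By (6) and boundedness, the sum of $\lambda_{w_n}e_{w_n}$ over a period is orthogonal to $\mathcal N$. Its restriction to $\mathcal S$ therefore lies in the row space of $A_{\mathcal{IS}}$. By Lemma 12, that restriction is nonzero. This is the excluded relation (13).

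Thus $|\mathcal S|\le|\mathcal I|M$ and $\Pi=I$. A period contains every symbol of $\mathcal B$, so the affine map over one period is a strict contraction. The trajectory approaches a periodic one, whose shifts make up $Y$ by minimality.

*Each cycle captures nearby runs.* Let $(x_n,w_n)$ be such a cycle, with period $L$ and contraction factor $\gamma<1$ over one period. Suppose that $\rho_k\in P_{a_k}$ and $\rho_{k+1}=T_{a_k}\rho_k+\varepsilon_k$ with $\varepsilon_k\to0$. Suppose also that

$$\|\rho_{k_0}-x_0\|\le\delta/2,\qquad\sup_{k\ge k_0}\|\varepsilon_k\|\le(1-\gamma)\delta/(2L).$$

During the next $L$ steps, $\rho_{k_0+n}$ stays within $\delta$ of $x_n$, so (14) forces $a_{k_0+n}=w_n$. Moreover,

$$\|\rho_{k_0+L}-x_0\|\le\gamma\|\rho_{k_0}-x_0\|+\sum_{n=0}^{L-1}\|\varepsilon_{k_0+n}\|\le\delta/2.$$

Repeating this estimate gives $a_{k_0+n}=w_n$ for all $n\ge0$, and $\rho_{k_0+n}-x_n\to0$.

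*Conclusion.* For a run of Algorithm 1, let $a_k$ consist of $i_k$ and the two actual sign vectors. By Lemma 11, the run is bounded and $\varepsilon_k=\rho_{k+1}-v_{k+1}\to0$. The limits of shifts of $(\rho_k,a_k)$ form a nonempty compact invariant subset of $X$. This subset contains a minimal set, so the run comes arbitrarily close to a cycle at arbitrarily late times. It is then captured, which proves (ii).

If there were infinitely many cycles, the limits of sequences drawn from distinct cycles would form a nonempty compact invariant set. This set would contain a cycle, which would capture other cycles. That is impossible. The remaining assertions in (i) were proved above for every minimal set. □

## 4. Application to Signal Recovery Problem

Experiment 24 of [1] uses independent Gaussian matrices $A_i$ and observations $b_i=A_ix+\varepsilon_i$ with independent Gaussian noise. Its parameters are

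$$\alpha=\tfrac14,\qquad t=\tfrac9{10},\qquad z=1,\qquad\Phi=0.9I,\qquad\theta_k=\tfrac1{k+1},$$

and its inertial rule ensures that $\xi_k\|v_k-v_{k-1}\|\le(k+1)^{-1.1}$. Thus $\kappa=5/6$, and Assumptions 8 and 9 hold. Given the signal $x$, the data have a density and almost surely avoid any fixed thin set.

**Corollary 16.** *In this model, with these parameters and $K,M,N\ge2$, the following holds almost surely. Unless zero minimizes all the problems (1), no run of Algorithm 1 converges to a point. Every run converges to one of finitely many cycles, and its selected index is eventually periodic.*

This is consistent with the computations in [1], which stop once a fixed error tolerance is reached. The next example shows that some exceptional set is necessary in Theorem 15.

**Example 17.** Keep the above $\alpha,t,z$, and let $\theta_k=\xi_k=0$. Take $K=3$, $M=N=2$ and $A_i=I$. Put $\eta=91/400$, let $|\beta|<\eta$, and set $b_i=c_i+(1,1)$, where

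$$c_1=(1,2+\beta),\qquad c_2=(4,3),\qquad c_3=(4,1).$$

On the invariant rectangle $[1,4]\times[1,3]$, (2) gives $T_ix=c_i+\eta(x-c_i)$. The rule therefore selects the farthest $c_i$. Since $9(1-\eta)^2>9\eta^2+4$, a run starting on the left edge alternates between an index in $\{2,3\}$ and the index $1$.

Write the second coordinate just before a choice between $2$ and $3$ as $2+y$, and break ties in favor of $3$. Two steps send $y$ to

$$\eta^2y+(1-\eta)\beta\mp\eta(1-\eta),$$

with the minus sign exactly when $y\ge0$. Under the substitution $y=(1-\eta)(2\eta u+\beta-\eta)$ with $u\in[0,1)$, this becomes

$$u\longmapsto\eta^2u+\delta\pmod1,\qquad\delta=1-\eta(\eta-\beta)/2.$$

The frequency of index $3$ among these choices is the rotation number. As $\beta$ varies, $\delta$ covers $(1-\eta^2,1)$, so Lemma 6 produces every frequency in $(0,1)$. For the uncountably many $\beta$ with irrational frequency, the selected index is not eventually periodic.

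## 5. Conclusions

Under Assumptions 7–9, the farthest-candidate rule on generic LASSO problems without a common solution becomes a periodic rule after finitely many iterations. The iterates then converge to a cycle. The finite list of possible cycles does not depend on the initial points or on the vanishing viscosity and inertial terms. The proof gives no bound on the period or on the time needed to reach it. It also does not cover $M=1$, $\kappa\ge1$, or the adaptive steps of the second algorithm in [1].
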